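# Dictionary-Free Second-Order Online Learning with Sketchable Kernels against Adaptive Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

On Lipschitz losses with directional curvature, second-order online kernel learning has regret $\mathcal O(\alpha\|w\|^2+d_{\rm eff}(\alpha)\log T)$. Its efficient versions store a dictionary of past inputs and adapt their embedding to it, since an adversary can exploit an embedding drawn in advance. We show that neither is necessary for kernels that admit an oblivious sketch.

Our algorithm, DITH-KONS, draws one embedding from a short private seed and adds a small Gaussian dither to each embedded point. With high probability, it attains the second-order regret bound up to constant factors against any adaptive adversary, even a computationally unbounded one that sees every embedded point. The embedding has dimension $\widetilde{\mathcal O}(D)$, where $D$ is a given bound on the effective dimension at regularization $\alpha/T^2$. Regularization $\alpha/T$ suffices for the squared loss when each label is chosen before the prediction. Not knowing $D$ costs a logarithmic factor.

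The memory kept between rounds, seed included, is $\widetilde{\mathcal O}(D^2)$ for linear kernels, polynomial kernels of fixed degree, and Gaussian kernels on a ball of fixed radius. It depends only polylogarithmically on the input dimension $d$. For general shift-invariant kernels it is $\widetilde{\mathcal O}(D^2+d)$, with time per round polynomial in $T$. Two lower bounds show that the secrecy of the seed is essential.

## 1 Introduction

In *online kernel learning* (OKL), a learner predicts on a stream of $T$ points and competes with the best function in a reproducing kernel Hilbert space. When the losses are curved, the kernelized online Newton step (KONS) [6] has regret governed by the *effective dimension* of the stream. It also needs $\mathcal O(t^2)$ time and space at round $t$.

Calandriello, Lazaric and Valko [7] reduced this cost with PROS-N-KONS, which runs second-order updates in a small Nyström embedding. They argued that the embedding should follow the data, because an adversary can exploit a fixed one. Their design has two costs. The algorithm restarts at each of the $J$ changes of embedding, which multiplies the regret by $J$. It also stores a *dictionary* of $J$ inputs. On data of rank $r$ in $\mathbb R^d$, they report regret $\mathcal O(r^2\log T)$ and space $\widetilde{\mathcal O}(r^2)$, but the dictionary takes a further $\widetilde{\mathcal O}(rd)$ numbers.

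We ask whether the effective dimension can control the *whole* memory of the learner. For a stream fixed in advance, standard sketches do this. Against an adaptive adversary there are two obstacles. The adversary can learn a sketch through tiny probes that add almost nothing to the effective dimension. Moreover, a sketch that fits in small memory has a short seed, which the adversary could reconstruct.

**Contributions** We overcome both obstacles without cryptographic assumptions.

1. A dithered Gaussian embedding with $\mathcal O(D\log(T/\delta))$ coordinates stays accurate on any adaptively chosen stream whose effective dimension, measured at the dither level, is at most $D$ (Thm. 3). This holds for every bounded kernel.
2. For sketchable kernels, this embedding can be generated from $\widetilde{\mathcal O}(D^2)$ random numbers and the seed of one oblivious sketch. No adversary that respects the bound $D$ can distinguish the generated embedding from the ideal one (Thm. 4).
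3. These results give a learner for sketchable kernels that stores no input, never restarts, and matches the regret bound of KONS up to constants for a small enough dither (Thms. 1 and 2). On rank-$r$ data it has regret $\mathcal O(r\log T)$ against comparators of bounded norm, with total space $\widetilde{\mathcal O}(r^2)$.
4. Secrecy is needed (Thm. 5). A deterministic learner with $S$ bits has regret $\Omega(\min\{T,d/S\})$ on rank-two data when $d\gg S$. In high dimension, a learner that sees its inputs only through published linear embeddings has regret $\Omega(r^2)$, even if it redraws them every round.

**Related work** For the squared loss, Jézéquel, Gaillard and Rudi [16] and Li and Liao [19] removed the restarts of [7]. Both methods store inputs. Sketched online Newton [21] stores a basis in $\mathbb R^d$. Online learning with random features [20, 23] stores no input, but its standard analysis needs a number of features polynomial in $T$.

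Hardt and Woodruff [12] showed that linear sketches fail under unrestricted adaptive queries. The general remedies pay for the number of output changes [4], for the square root of the number of answers [13], or for the ambient dimension [9], or else they store sampled rows [5]. To our knowledge, no earlier sketch was known to resist adaptive inputs with total memory controlled by their effective dimension.

Several of our ingredients have precedents. Noise as a defense against adaptivity comes from adaptive data analysis [11], and noisy projections are used for privacy in [18]. Janz, Litvak and Szepesvári [15] control a related adaptively built random matrix in linear bandits, with a size proportional to the ambient dimension. Our generator uses Kane's geometrically weighted sums of Gaussians with limited independence [17]. The new part is its analysis against an interactive observer. The inner kernel sketches come from [2, 3, 22, 23].

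## 2 Background

**Notation** We write $\|\cdot\|$ for Hilbert and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\mathbf 1_i$ for the $i$-th basis vector, and $\mathrm{nnz}$ for the number of nonzero entries. Total variation distance is TV. The notation $\widetilde{\mathcal O}$ hides polylogarithmic factors in $T,D,d,1/\gamma$ and $1/\delta$. Throughout, $T\ge2$, $D\ge1$, $\gamma\in(0,1]$ and $\delta\in(0,1/2)$, and $c_0$ is a sufficiently large absolute constant.

**Kernels** The kernel $\mathcal K(x,x')=\varphi(x)^{\mathsf T}\varphi(x')$ has feature space $\mathcal H$ and satisfies $\mathcal K(x,x)\le1$. We set $\phi_t=\varphi(x_t)$, $\Phi=[\phi_1,\dots,\phi_T]$ and $K=\Phi^{\mathsf T}\Phi$.

**Definition 1.** *The effective dimension of the stream is $d_{\rm eff}(\gamma)=\operatorname{Tr}K(K+\gamma I)^{-1}$.*

Adding a point increases $d_{\rm eff}(\gamma)$ by an amount in $[0,1]$. Also, $\log\det(I+K/\alpha)\le d_{\rm eff}(\alpha)\log(e+eT/\alpha)$ [6, 16].

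**Online kernel learning** In round $t$, the adversary chooses $x_t$. The learner computes an embedded point $z_t\in\mathbb R^m$ and predicts $\widehat y_t$. The adversary sees both and chooses a loss $\ell_t$. It may use all that it has seen and unlimited computation, but it does not see the learner's coins. The regret is
$$R_T(w)=\sum_{t=1}^T\ell_t(\widehat y_t)-\ell_t(\phi_t^{\mathsf T}w).$$
As in [7], the comparator class is $\mathcal S=\{w:|\phi_t^{\mathsf T}w|\le C\text{ for all }t\}$. We use the assumptions of [7] in scalar form.

**Assumption 1** (Lipschitz). *Each $\ell_t$ is convex and differentiable on $[-C,C]$, with $|\ell_t'|\le L$.*

**Assumption 2** (Curvature). *There is $\sigma>0$ such that for all $t$ and all $y,y'\in[-C,C]$,*
$$\ell_t(y')\ge\ell_t(y)+\ell_t'(y)(y'-y)+\tfrac\sigma2\,\ell_t'(y)^2(y'-y)^2 .$$

Decreasing $\sigma$ preserves this assumption, so we take $\sigma\le1/(2LC)$.

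An adversary is *admissible* if it always keeps $d_{\rm eff}(\gamma)\le D$. Any adversary can be *stopped* just before it would exceed this bound. From then on it plays a null input, on which all feature maps vanish, with zero loss or zero label. The stopped adversary is admissible, and the two games coincide on the event $d_{\rm eff}(\gamma)\le D$.

**Oblivious sketches** We need only a second-moment guarantee for points fixed in advance.

**Definition 2.** *A random map $\psi:\mathcal X\to\mathbb R^n$ is a $\nu$-sketch of $\mathcal K$ if, for all fixed $x_1,\dots,x_T$ and all $a,b\in\mathbb R^T$, the matrix $\widehat K=[\psi(x_s)^{\mathsf T}\psi(x_t)]_{s,t}$ satisfies*
$$\mathbb E\big(a^{\mathsf T}(\widehat K-K)b\big)^2\le\nu^2\|a\|_*^2\|b\|_*^2,\qquad\text{where }\|a\|_*^2=a^{\mathsf T}\big(K+\tfrac\gamma TI\big)a .$$

We call the following three families *sketchable*. App. A gives their sketches.

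- **(a)** Kernels with an explicit feature map into $\mathbb R^d$, such as the linear kernel.
- **(b)** Polynomial kernels $\sum_{j\le\kappa}a_j(x^{\mathsf T}x')^j$ on $\mathbb R^d$ with $a_j\ge0$, and the Gaussian kernel on a ball whose radius is $R$ bandwidths. For the Gaussian kernel we set $\kappa=\mathcal O(R^2+\log(T/(\gamma\nu)))$.
- **(c)** Kernels $\mathbb E_\omega\,\chi(x,\omega)\chi(x',\omega)$ with $|\chi|\le\sqrt2$ and $\omega$ uniform on $[0,1]^s$. Every continuous shift-invariant kernel on $\mathbb R^d$ has this form with $s=d+1$ [23].

For the squared loss we use the Vovk–Azoury–Warmuth (VAW) forecaster as a building block.

**Proposition 1** ([8, Thm. 11.8]). *Let $|y_t|\le C$, $Z=[z_1,\dots,z_T]$, and $\widehat y_t=z_t^{\mathsf T}(\alpha I+\sum_{s\le t}z_sz_s^{\mathsf T})^{-1}\sum_{s<t}y_sz_s$. Then for every $u\in\mathbb R^m$,*
$$\sum_t(\widehat y_t-y_t)^2\le\|Z^{\mathsf T}u-y\|^2+\alpha\|u\|^2+C^2\log\det(I+Z^{\mathsf T}Z/\alpha).$$

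## 3 The DITH-KONS algorithm

A small example shows what goes wrong with a plain random embedding. Suppose the learner sees only $z_t=Gx_t$, for a hidden $G\in\mathbb R^{m\times d}$ with $d>m$. The adversary plays $\varepsilon\mathbf 1_1,\dots,\varepsilon\mathbf 1_{m+1}$ with label zero, reads off $m+1$ columns of $G$, and finds a unit vector $v$ with $Gv=0$. It then plays $x_t=y_tv$ with random labels $y_t=\pm1$. Under the squared loss, the expected regret against $v$ is at least $T-m-2$. Yet $d_{\rm eff}(\gamma)\le1+(m+1)\varepsilon^2/\gamma\le2$ for small $\varepsilon$.

The attack works because the probes are free. Now let $G$ be Gaussian, and add noise of variance $\gamma$ to every coordinate of $Gx_t$. The covariance of each row of $G$, given all observations, then decreases by a matrix of trace exactly $d_{\rm eff}(\gamma)$. The adversary can learn about the embedding only by spending effective dimension.

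It remains to store the embedding compactly. Set
$$m=\lceil c_0D\log(2T/\delta)\rceil,\qquad\nu=\delta/(c_0mD).$$
Draw a $\nu$-sketch $\psi:\mathcal X\to\mathbb R^n$, and let $\bar\psi\ge1$ be a deterministic bound on $\|\psi(x)\|$. With $\Gamma=2mn\bar\psi T/(\gamma\delta)$, set
$$\Lambda=\lceil c_0\log\Gamma\rceil,\qquad k=\lceil c_0(D+\log(m\Lambda/\delta))\rceil,$$
and let $q$ be the least power of two above $\Gamma^{c_0}$.

Draw independent uniform polynomials $h_{ij}$ of degree less than $k$ over $\mathbb F_q$, which we identify with $\{0,\dots,q-1\}$. With $F$ the standard normal distribution function, define $G\in\mathbb R^{m\times n}$ by
$$G_{il}=\sum_{j=0}^{\Lambda-1}\sqrt{\tfrac15\big(\tfrac45\big)^j}\;F^{-1}\!\Big(\frac{h_{ij}(l)+1/2}{q}\Big).\tag{1}$$
Only the polynomials are stored. The embedded point is
$$z_t=\big(G\psi(x_t)+\sqrt\gamma\,\eta_t\big)/\sqrt m,\qquad\eta_t\sim\mathcal N(0,I_m)\text{ drawn afresh.}\tag{2}$$

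> **Figure 1: DITH-KONS**
>
> **Input:** $C,\sigma,\alpha,\gamma,\delta,D,T$. Draw $\psi$ and the $h_{ij}$. Set $A_0=\alpha I_m$ and $b_0=0$.
>
> For $t=1,\dots,T$:
> 1. Receive $x_t$, compute $z_t$ by Eq. 2, and discard $x_t$ and $\eta_t$.
> 2. Let $a_t=z_t^{\mathsf T}A_{t-1}^{-1}b_{t-1}$, and predict $\widehat y_t=\max\{-C,\min\{C,a_t\}\}$.
> 3. Let $g_t=\ell_t'(\widehat y_t)$. If $g_t(a_t-\widehat y_t)<0$, set $g_t=0$.
> 4. Update $A_t=A_{t-1}+\sigma g_t^2z_tz_t^{\mathsf T}$ and $b_t=b_{t-1}+(\sigma g_t^2\widehat y_t-g_t)z_t$.

Steps 2–4 are the follow-the-approximate-leader form of the online Newton step [14]. In place of a projection they use a clipping rule in the spirit of [10].

**Computational complexity** Space is the number of words kept between rounds, including all seeds. A word is a real number or an integer of logarithmic length. We store the seed of $\psi$, the $m\Lambda k$ coefficients of the polynomials, $b_t$, and $A_t^{-1}$, which is maintained by rank-one updates. Fast multipoint evaluation computes each $h_{ij}$ on the support of $\psi(x_t)$ in time nearly linear in $k+\mathrm{nnz}(\psi(x_t))$. With the sketches of App. A, the costs are as follows.

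| Family | Space | Time per round |
|---|---|---|
| (a) | $\widetilde{\mathcal O}(D^2)$ | $\widetilde{\mathcal O}(D^2+D\,\mathrm{nnz}(\phi_t))$ |
| (b) | $\mathrm{poly}(\kappa)\,\widetilde{\mathcal O}(D^2)$ | $\mathrm{poly}(\kappa)\,\widetilde{\mathcal O}(\mathrm{nnz}(x_t)+D^5/\delta^2)$ |
| (c) | $\widetilde{\mathcal O}(D^2)+2s$ | $\mathrm{poly}(s,D,T,1/\gamma,1/\delta)$ operations and calls to $\chi$ |

*Table 1: Costs of DITH-KONS. Scratch space within a round is at most the time per round.*

## 4 Regret guarantees

Write $\bar\gamma=\gamma(1+T/m)$.

**Theorem 1** (proof in App. D). *Let $\mathcal K$ be sketchable and let the losses satisfy Asms. 1 and 2. Against any adaptive adversary, with probability at least $1-\delta$, either $d_{\rm eff}(\gamma)>D$ or DITH-KONS satisfies, for all $w\in\mathcal S$,*
$$R_T(w)\le4\alpha\|w\|^2+\frac3{2\sigma}\log\det\Big(I+\frac{\sigma L^2}\alpha K\Big)+\frac{83L^2T\bar\gamma}\alpha .\tag{3}$$

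**Remark (bound)** The first two terms are the bound of exact KONS, up to constants. The factor $J$ of [7] is gone. The last term is $\mathcal O(L^2)$ when $\gamma\le\alpha/T^2$, whereas [7] takes $\gamma=\alpha/T$. This difference affects only constants for low-rank data or exponentially decaying spectra. It matters for polynomial decay, and Thm. 2 removes it for the squared loss.

**Remark (the Euclidean case)** If the inputs have rank $r$, then $d_{\rm eff}(\gamma)\le r$ for all $\gamma$. Treating $L$ and $\sigma$ as constants, the regret is $\mathcal O(\alpha\|w\|^2+r\log(2+T/\alpha))$. The total space is $\widetilde{\mathcal O}(r^2)$, and a round takes time $\widetilde{\mathcal O}(r^2+r\,\mathrm{nnz}(x_t))$. Both [7] and [21] store on the order of $rd$ numbers on dense data of this kind.

**Theorem 2** (proof in App. D). *Let $\mathcal K$ be sketchable, and let $\ell_t(y)=(y-y_t)^2$ with $|y_t|\le C$. Suppose the adversary chooses $y_t$ together with $x_t$, before seeing $z_t$. Run VAW on the points of Eq. 2. With probability at least $1-\delta$, either $d_{\rm eff}(\gamma)>D$ or, for all $w\in\mathcal H$,*
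$$R_T(w)\le(5\alpha+86\bar\gamma)\|w\|^2+3C^2\log\det(I+K/\alpha)+\frac{52C^2T\gamma}\alpha .\tag{4}$$

**Remark (regret comparison)** The bound of [16] has an approximation term of order $JT\gamma/\alpha$. Its authors remove the factor $J$ when all inputs are known beforehand, and they ask whether the gap is real. For sketchable kernels, Eq. 4 reaches the better trade-off between regret and embedding dimension with adaptively chosen inputs.

For example, let $d_{\rm eff}(\gamma)\le(T/\gamma)^\beta$ for all $\gamma>0$, with $\beta<1$. Take $\alpha=T^{\beta/(1+\beta)}$ and $\gamma=\alpha^2/T$. The regret on the unit ball is $\widetilde{\mathcal O}(T^{\beta/(1+\beta)})$ with dimension $\widetilde{\mathcal O}(T^{2\beta/(1+\beta)})$. The sequential bound of [16] needs dimension $T^{2\beta/(1-\beta^2)}$.

The bound $D$ need not be known in advance.

**Corollary 1** (proof in App. E). *In the setting of either theorem, there is a doubling variant that does not take $D$ as input. With probability at least $1-\delta$, its regret is at most $\mathcal O(\log(2+d_{\rm eff}(\gamma)))$ times the bound of that theorem, with $\bar\gamma$ replaced by $\gamma(1+T)$. Its costs are then those of Table 1 for $D=\mathcal O(1+d_{\rm eff}(\gamma))$, up to logarithmic factors.*

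Both theorems rest on an *ideal embedding*, which is used only in the analysis. Let $U$ be the upper-triangular Cholesky factor with $U^{\mathsf T}U=K+\gamma I$. Its $t$-th column depends only on $x_1,\dots,x_t$. The ideal embedding answers
$$z_t=\sum_{s\le t}U_{st}\,e_s,\qquad e_1,e_2,\ldots\text{ i.i.d. }\mathcal N(0,I_m/m).\tag{5}$$
This is Eq. 2 with the coordinates of $G\psi(\cdot)$ replaced by $m$ independent Gaussian processes of covariance $\mathcal K$.

**Theorem 3** (proof in App. B). *For any kernel with $\mathcal K(x,x)\le1$ and any admissible adversary facing the ideal embedding, the following hold with probability at least $1-2\delta/5$.*

1. *For every $w\in\mathcal H$ there is $u\in\mathbb R^m$ with $\|u\|\le2\|w\|$ and $\|Z^{\mathsf T}u-\Phi^{\mathsf T}w\|\le9\sqrt{\bar\gamma}\,\|w\|$.*
2. *For every $c>0$, $\ \log\det(I+cZ^{\mathsf T}Z)\le3\log\det(I+cK)+3c\gamma T$.*

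**Theorem 4** (proof in App. C). *Let $\psi$ be any $\nu$-sketch bounded by $\bar\psi$, with the parameters of Sect. 3. For every admissible adversary, the laws of $Z$ under Eq. 2 and under Eq. 5 are within total variation distance $\delta/2$.*

Neither statement refers to losses. They therefore apply to any procedure that accesses its inputs only through the points $z_t$.

## 5 Lower bounds

Besides the dither, DITH-KONS relies on a hidden seed. We now show that hiding is needed, already for the linear kernel and the squared loss.

Say that a learner uses *published embeddings of size $m$* if in each round it picks a matrix $S_t\in\mathbb R^{m\times d}$, observes only $S_tx_t$ and then the label, and reveals $S_t$ after the round. It may pick $S_t$ randomly and adaptively, and it may have unlimited memory.

**Theorem 5** (proof in App. F).

1. *For every deterministic learner that keeps $S$ bits between rounds, there is a stream of rank at most two in the unit ball of $\mathbb R^d$, fitted exactly by some $w$ with $\|w\|\le2$, on which*
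$$R_T(w)\ge\min\Big\{T,\Big\lfloor\frac{d/6-1}{S+1}\Big\rfloor\Big\}.$$
2. *Let $d\ge c_0mr^3$ and $T=r^2$. Against any learner with published embeddings of size $m$, an adaptive adversary achieves the following with probability at least $1/4$. The inputs lie in the unit ball and have rank at most $2r$. Some $w$ with $\|w\|\le24r\sqrt m$ fits all the labels, which are $\pm1$. And $R_T(w)\ge r^2/8$.*

On streams of the second kind, Thm. 2 with $\alpha=1/(mr^2)$ and $\gamma=\alpha/T$ gives regret $\mathcal O(r\log(2mr))$. A hidden embedding that never changes is thus better, by a factor of nearly $r$, than any sequence of published embeddings of size $\mathrm{poly}(r)$.

## 6 Conclusions

For sketchable kernels, second-order regret against adaptive adversaries needs neither stored inputs nor a changing embedding. A short private seed and a small dither suffice.

The result has three limitations. It does not cover kernels available only through pairwise evaluations. The time per round is large for family (b) and polynomial in $T$ for family (c). Finally, as in the logarithmic-regret bound of [7], the size of the embedding is set by the effective dimension at a regularization well below $\alpha$. We have not evaluated the method empirically.

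## A Oblivious sketches

These constructions are known. We verify Def. 2 for each of them.

**Family (a)** Take $\psi=\varphi$, with $n=d$ and $\bar\psi=1$.

**Family (b)** Call a random linear map $\Psi$ *$\varepsilon$-accurate* if for all $u,v$,
$$\|\langle\Psi u,\Psi v\rangle-\langle u,v\rangle\|_{L^2}\le\varepsilon\|u\|\|v\|.$$
By Minkowski and Cauchy–Schwarz, a direct sum of $\varepsilon$-accurate maps is $\varepsilon$-accurate, even if the maps are dependent. In particular, so is $\Psi\otimes I$. We also have $(\mathbb E\|\Psi u\|^2\|\Psi v\|^2)^{1/2}\le(1+\varepsilon)\|u\|\|v\|$. Hence following $\Psi$ by an independent $\varepsilon'$-accurate map gives accuracy $(1+\varepsilon)(1+\varepsilon')-1$.

TensorSketch [3, 22] is the map $\mathcal T:\mathbb R^{n_0}\otimes\mathbb R^d\to\mathbb R^{n_0}$ defined by
$$\mathcal T(\mathbf 1_i\otimes\mathbf 1_j)=s(i)s'(j)\,\mathbf 1_{h(i)+h'(j)\bmod n_0}.$$
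The hashes $h,h'$ are pairwise independent, the signs $s,s'$ are 4-wise independent, and the four functions are drawn independently.

The error in an inner product is a sum over colliding pairs of distinct indices. In the expansion of its square, each product of signs has mean $0$ or $1$, and the collisions have probability at most $1/n_0$. The second moment is therefore at most
$$\frac1{n_0}\,\mathbb E\Big[\Big(\sum_{i,j}s(i)s'(j)|u_{ij}|\Big)^2\Big(\sum_{i,j}s(i)s'(j)|v_{ij}|\Big)^2\Big]\le\frac9{n_0}\|u\|^2\|v\|^2,$$
by Cauchy–Schwarz and two applications of the fourth-moment Khintchine inequality.

Following [2], let $\Psi_0:\mathbb R\to\mathbb R^{n_0}$ be an isometry and let $\Psi_j=\mathcal T_j(\Psi_{j-1}\otimes I_d)$ with independent $\mathcal T_j$. Take $n_0$ to be the least power of two above $(12\kappa/\nu)^2$. Then every $\Psi_j$ with $j\le\kappa$ is $(\nu/2)$-accurate, so
$$\psi(x)=\bigoplus_{j\le\kappa}\sqrt{a_j}\,\Psi_jx^{\otimes j}$$
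is a $(\nu/2)$-sketch. Its seed has $\mathcal O(\kappa)$ words, and we may take $\bar\psi=(n_0d)^{\kappa/2}$. It is computed by cyclic convolutions in time $\mathcal O(\kappa(\mathrm{nnz}(x)+n_0\log n_0))$.

For the Gaussian kernel, center the ball at the origin and rescale the bandwidth to one. Use $a_j=1/j!$ and multiply $\psi(x)$ by $e^{-\|x\|^2/2}$. The omitted terms form a positive semi-definite kernel with diagonal
$$\Pr(\mathrm{Poisson}(\|x\|^2)>\kappa)\le e^{2R^2-\kappa}\le\nu\gamma/(2T^2).$$
They change $a^{\mathsf T}Kb$ by at most $\frac\nu2\|a\|_*\|b\|_*$.

**Family (c)** Draw $\omega,\omega'$ uniformly from $[0,1]^s$. The points $\omega_l=\omega+l\omega'\bmod1$ are uniform and pairwise independent. Let $\psi(x)=(\chi(x,\omega_l))_{l\le n}/\sqrt n$, so that $\bar\psi=\sqrt2$. Each entry of $\widehat K-K$ has $L^2$ norm at most $2/\sqrt n$. Since $\|a\|_1\le T\|a\|_*/\sqrt\gamma$, it suffices to take $n=\lceil4T^4/(\gamma\nu)^2\rceil$.

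## B Proof of Theorem 3: The ideal embedding

Here and in Apps. C and D we condition on the adversary's coins, so $x_t$ is a function of $z_1,\dots,z_{t-1}$.

We use two published martingale bounds. In both, $\epsilon_j$ is standard normal given the past, and the coefficients are predictable.

**Proposition 2** (from [1, Thm. 1]). *Let the vectors $v_j$ satisfy $\sum_jv_jv_j^{\mathsf T}\preceq I$ and $\sum_j\|v_j\|^2\le D'$. With probability at least $1-\delta'$, every partial sum satisfies $\|\sum_{j\le l}\epsilon_jv_j\|^2\le2D'+4\log(1/\delta')$.*

Indeed, with $V=I+\sum_{j\le l}v_jv_j^{\mathsf T}$, the cited theorem bounds the squared $V^{-1}$-norm of the sum by $\log\det V+2\log(1/\delta')$. Here $V\preceq2I$ and $\log\det V\le D'$.

**Proposition 3** ([24, Thm. 2.3], applied to the self-adjoint dilation). *Let $B_j$ be $T\times T$ matrices. The probability that some $l$ satisfies*
$$\Big\|\sum_{j\le l}\epsilon_jB_j\Big\|\ge a\quad\text{and}\quad\max\Big\{\Big\|\sum_{j\le l}B_jB_j^{\mathsf T}\Big\|,\Big\|\sum_{j\le l}B_j^{\mathsf T}B_j\Big\|\Big\}\le v$$
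*is at most $2Te^{-a^2/(2v)}$.*

**Decomposition** Express $\phi_t$ in the basis obtained from $\phi_1,\dots,\phi_t$ by Gram–Schmidt. These coordinates are predictable, so we may assume $\mathcal H=\mathbb R^T$. Define
$$E=[e_1,\dots,e_T],\qquad P=\Phi U^{-1},\qquad N=\sqrt\gamma\,U^{-1},\qquad M=EP^{\mathsf T}.$$
The columns $p_t$ of $P$ and $n_t$ of $N$ are predictable, and $n_t$ is supported on the first $t$ coordinates. From $U^{\mathsf T}U=K+\gamma I$ we get
$$P^{\mathsf T}P+N^{\mathsf T}N=I,\qquad PP^{\mathsf T}=\Phi\Phi^{\mathsf T}(\Phi\Phi^{\mathsf T}+\gamma I)^{-1},\qquad\sum_t\|p_t\|^2=d_{\rm eff}(\gamma)\le D.\tag{6}$$
Multiplying the first identity by $U$ gives $U=P^{\mathsf T}\Phi+\sqrt\gamma N^{\mathsf T}$. Since $Z=EU$,
$$Z=M\Phi+\sqrt\gamma\,EN^{\mathsf T}.\tag{7}$$

**Concentration** Let $M_t=\sum_{s\le t}e_sp_s^{\mathsf T}$ and $\epsilon_{ti}=\sqrt m\,[e_t]_i$. Each of the following fails with probability at most $\delta/10$:
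$$\max_t\big|\|e_t\|^2-1\big|\le\tfrac18,\qquad\|E\|\le2+\sqrt{T/m},\qquad\max_t\|M_t\|_F^2\le3D.\tag{8}$$
The first two are standard bounds for a matrix with i.i.d. Gaussian entries. For the third, reveal the $\epsilon_{ti}$ one at a time and apply Prop. 2 to the vectors $\mathbf 1_i\otimes p_t$, with $D'=mD$.

Next let $W_t=\sum_{s\le t}M_{s-1}^{\mathsf T}e_sp_s^{\m    athsf T}$. Expanding the product gives
$$M_t^{\mathsf T}M_t=W_t+W_t^{\mathsf T}+\sum_{s\le t}\|e_s\|^2p_sp_s^{\mathsf T}.\tag{9}$$
We have $W_t=\sum_{s\le t}\sum_i\epsilon_{si}B_{si}$, where $B_{si}=M_{s-1}^{\mathsf T}\mathbf 1_ip_s^{\mathsf T}/\sqrt m$ is predictable. Moreover,
$$\sum_{s,i}B_{si}B_{si}^{\mathsf T}=\frac1m\sum_s\|p_s\|^2M_{s-1}^{\mathsf T}M_{s-1},\qquad\sum_{s,i}B_{si}^{\mathsf T}B_{si}=\frac1m\sum_s\|M_{s-1}\|_F^2\,p_sp_s^{\mathsf T}.$$

Suppose Eq. 8 holds and $t$ is the first round with $\|W_t\|>1/16$. By Eq. 9, $\|M_s\|^2\le5/4$ for all $s<t$. By Eq. 6, both sums above, taken over $s\le t$, then have norm at most $3D/m$. Prop. 3 bounds the probability of this event by $2Te^{-m/(1536D)}\le\delta/10$.

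Hence, with probability at least $1-2\delta/5$, Eq. 8 holds and $\|W_T\|\le1/16$. By Eq. 9,
$$\|M^{\mathsf T}M-PP^{\mathsf T}\|\le\tfrac14,\qquad\|M\|^2\le\tfrac54 .\tag{10}$$
The rest of the proof is deterministic.

**Part 1** Let $V$ be the span of the eigenvectors of $\Phi\Phi^{\mathsf T}$ with eigenvalue at least $\gamma$. On $V$ we have $PP^{\mathsf T}\succeq\frac12I$, so Eq. 10 gives $\|Mv\|\ge\|v\|/2$ for all $v\in V$. Therefore, for each $w$ there is $u$ with $\|u\|\le2\|w\|$ and $M^{\mathsf T}u-w\perp V$. By Eq. 7,
$$Z^{\mathsf T}u-\Phi^{\mathsf T}w=\rho+\sqrt\gamma\,NE^{\mathsf T}u,\qquad\rho=\Phi^{\mathsf T}(M^{\mathsf T}u-w).\tag{11}$$
Since $M^{\mathsf T}u-w\perp V$,
$$\|\rho\|\le\sqrt\gamma\,\|M^{\mathsf T}u-w\|\le4\sqrt\gamma\,\|w\|.$$
Also $\|N\|\le1$ and $\gamma\|E\|^2\le5\bar\gamma$. The total error is at most $(4+2\sqrt5)\sqrt{\bar\gamma}\|w\|\le9\sqrt{\bar\gamma}\|w\|$.

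**Part 2** By Eqs. 7 and 10,
$$Z^{\mathsf T}Z\preceq\tfrac52K+2\gamma NE^{\mathsf T}EN^{\mathsf T}.$$
The second term has trace at most $2\gamma\|E\|_F^2\le\frac94\gamma T$. For positive semi-definite $A$ and $B$, we have $\log\det(I+A+B)\le\log\det(I+A)+\operatorname{Tr}B$ and $\log\det(I+\frac52A)\le\frac52\log\det(I+A)$. The claim follows. ∎

## C Proof of Theorem 4: Simulation from a short seed

Suppose the answers are $z_t=(\xi(x_t)+\sqrt\gamma\eta_t)/\sqrt m$ for some random function $\xi$. The density of $Z$ is
$$\mathbb E_\xi\prod_t\mathcal N\big(z_t;\ \xi(x_t)/\sqrt m,\ \gamma I/m\big).\tag{12}$$
The inputs $x_t$ are functions of $Z$, so they are constants inside this expectation. In other words, the density equals the non-adaptive density at the realized inputs.

We will bound density ratios from below and use $\mathrm{TV}(\mathsf P,\mathsf P')=\mathbb E_{\mathsf P}(1-d\mathsf P'/d\mathsf P)_+$. Consider three joint laws of $(\psi,Z)$:

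- $\mathsf P_0$: the adversary faces the ideal embedding, and $\psi$ is drawn independently;
- $\mathsf P_1$: it faces Eq. 2, with i.i.d. standard normal entries in $G$;
- $\mathsf P_2$: it faces Eq. 2, with $G$ given by Eq. 1.

**Step 1: Hiding the sketch** Define
$$\Xi=U^{-\mathsf T}(\widehat K-K)U^{-1},\qquad\text{so that}\quad\widehat K+\gamma I=U^{\mathsf T}(I+\Xi)U.$$
Let $\epsilon^i\in\mathbb R^T$ be the $i$-th row of $\sqrt m\,ZU^{-1}$. By Eq. 12,
$$\log\frac{d\mathsf P_1}{d\mathsf P_0}=-\frac m2\log\det(I+\Xi)-\frac12\sum_i\epsilon^{i\mathsf T}\big[(I+\Xi)^{-1}-I\big]\epsilon^i .$$
If $\|\Xi\|\le1/2$, then $(I+\Xi)^{-1}-I\preceq-\Xi+2\Xi^2$. In that case,
$$\log\frac{d\mathsf P_1}{d\mathsf P_0}\ge-\frac m2|\operatorname{Tr}\Xi|-\frac12\sum_i|\epsilon^{i\mathsf T}\Xi\epsilon^i|-\sum_i\|\Xi\epsilon^i\|^2 .$$

Under $\mathsf P_0$ the sketch is independent of $Z$, so Def. 2 applies conditionally on $Z$. For any $v$,
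$$\|U^{-1}v\|_*^2=\|Pv\|^2+\|Nv\|^2/T.$$
Summed over the basis vectors, this is at most $d_{\rm eff}(\gamma)+1\le2D$. For $v=\epsilon^i$ its expectation is also at most $2D$, because $P\epsilon^i=\sum_t\epsilon_{ti}p_t$ has orthogonal increments and $\mathbb E\|\epsilon^i\|^2=T$. Hence, under $\mathsf P_0$,
$$\mathbb E|\operatorname{Tr}\Xi|,\ \ \mathbb E|\epsilon^{i\mathsf T}\Xi\epsilon^i|\le2\nu D,\qquad\qquad\mathbb E\|\Xi\|_F^2,\ \ \mathbb E\|\Xi\epsilon^i\|^2\le4\nu^2D^2 .\tag{13}$$
Markov's inequality and $(1-e^x)_+\le(-x)_+$ now give
$$\mathrm{TV}(\mathsf P_0,\mathsf P_1)\le16\nu^2D^2+2m\nu D+4m\nu^2D^2\le\delta/16 .$$

Let $\widehat d=\operatorname{Tr}\widehat K(\widehat K+\gamma I)^{-1}$. If $\|\Xi\|\le1/2$, then
$$\widehat d\le2\operatorname{Tr}\widehat K(K+\gamma I)^{-1}=2\big(d_{\rm eff}(\gamma)+\operatorname{Tr}\Xi\big).$$
By Eq. 13, $\mathsf P_0(\widehat d>4D)\le\delta/16$, and so $\mathsf P_1(\widehat d>4D)\le\delta/8$.

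Now condition on $\psi$, and stop the adversary just before $\widehat d$ would exceed $D'=4D$. On transcripts with $\widehat d\le D'$, stopping changes neither density. Thus $\mathrm{TV}(\mathsf P_1,\mathsf P_2)$ is at most $\delta/8$ plus the distance between the two stopped games. We show that the latter is at most $\delta/4$.

**Step 2: Replacing one layer at a time** In Eq. 1, temporarily replace each $1/2$ by an independent uniform variable on $[0,1]$. The $j$-th layer of a row is then a multiple of a vector $\zeta^j\in\mathbb R^n$ whose entries are $k$-wise independent standard normals.

For each row, consider the hybrids
$$\sum_{j'<j}\sqrt{\tfrac15\big(\tfrac45\big)^{j'}}\,\zeta^{j'}+\big(\tfrac45\big)^{j/2}g,\qquad g\sim\mathcal N(0,I_n),\qquad j=0,\dots,\Lambda.$$
Hybrid $0$ is a Gaussian row. Let $\delta'=\delta/(16m\Lambda)$. We claim that moving one row from hybrid $j$ to hybrid $j+1$ changes the law of $Z$ by at most $2\delta'$. All $m\Lambda$ moves then cost at most $\delta/8$.

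Condition on the other rows, their dithers, and the layers $j'<j$ of this row. Put $\theta=(4/5)^j$ and $\Psi=[\psi(x_1),\dots,\psi(x_T)]$. The transcript is now a function of the scalar observations
$$o_t=\sqrt{\theta/5}\;\zeta^{\mathsf T}\psi(x_t)+\sqrt{4\theta/5}\;g^{\mathsf T}\psi(x_t)+\sqrt\gamma\,\eta_t .$$
Here $\zeta$ is fully Gaussian in hybrid $j$ and $k$-wise independent in hybrid $j+1$.

Integrate out $g$ as in Eq. 12, and set $\Sigma=\frac{4\theta}5\widehat K+\gamma I$. The density of $o$ is $\mathcal N(o;0,\Sigma)\,\mathbb E_\zeta e^{Q(\zeta)}$, where
$$Q(\zeta)=b^{\mathsf T}\zeta-\tfrac12\zeta^{\mathsf T}B\zeta,\qquad b=\sqrt{\theta/5}\,\Psi\Sigma^{-1}o,\qquad B=\tfrac\theta5\Psi\Sigma^{-1}\Psi^{\mathsf T}.$$
The remaining Gaussian part acts as additional dither, giving
$$0\preceq B\preceq\tfrac14I,\qquad\operatorname{Tr}B\le D'/4.$$

We next bound $b$. Direct computation gives
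$$(I+B)^{-1}b=\mu/\sqrt5,\qquad\mu=\sqrt\theta\,\Psi(\theta\widehat K+\gamma I)^{-1}o.$$
In hybrid $j$, the vector $o$ is the transcript of a one-row ideal embedding for the features $\sqrt\theta\,\psi$, whose effective dimension is at most $D'$. In the notation of App. B, $\mu$ is the sum $\sum_t\epsilon_tp_t$ for that embedding. By Prop. 2, with probability at least $1-\delta'$,
$$\|b\|^2\le\tfrac5{16}\|\mu\|^2\le\tfrac5{16}\big(2D'+4\log(1/\delta')\big).\tag{14}$$

Fix a transcript satisfying Eq. 14. Let $l$ be the largest even integer with $l\le k/2$, and let $\pi(x)=\sum_{i<l}x^i/i!$. Since $l$ is even,
$$0\le e^x-\pi(x)\le2^{-l}e^{2|x|}\qquad\text{for all real }x.$$
The polynomial $\pi(Q(\zeta))$ has degree less than $k$. Its mean is therefore the same under the $k$-wise independent law, $\mathbb E_k$, and the Gaussian law, $\mathbb E_{\mathcal N}$. Consequently,
$$\mathbb E_ke^Q\ge\mathbb E_k\pi(Q)=\mathbb E_{\mathcal N}\pi(Q)\ge\mathbb E_{\mathcal N}e^Q-2^{-l}\,\mathbb E_{\mathcal N}e^{2|Q|}.$$
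Jensen's inequality gives $\mathbb E_{\mathcal N}e^Q\ge e^{-\operatorname{Tr}B/2}$. Gaussian integration and $B\preceq\frac14I$ give
$$\mathbb E_{\mathcal N}e^{2|Q|}\le2\det(I-2B)^{-1/2}\,e^{2b^{\mathsf T}(I-2B)^{-1}b}\le2e^{2\operatorname{Tr}B+4\|b\|^2}.$$
By Eq. 14 and the choice of $k$, the density ratio is at least
$$1-2^{1-l}e^{4D'+5\log(1/\delta')}\ge1-\delta'.$$
This proves the claim.

**Step 3: Removing the leftover randomness** Let $G'$ be the matrix with every row at hybrid $\Lambda$. The matrix $G$ of Eq. 1 is obtained from $G'$ by deleting the Gaussian part and setting the uniform variables to $1/2$.

Replacing a normal variable by the median of its quantile cell moves it by $\mathcal O(\sqrt{\log q}/q)$ in expectation. Indeed, each cell has probability $1/q$. The inner cells have total length $\mathcal O(\sqrt{\log q})$, and in the two outer cells the mean displacement is $\mathcal O(\sqrt{\log q})$. Hence
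$$\mathbb E\|G-G'\|\le mn\Big(\big(\tfrac45\big)^{\Lambda/2}+\mathcal O\big(\sqrt{\log q}/q\big)\Big).$$
Given $(G,G')$, the chain rule bounds the Kullback–Leibler divergence between the two transcripts by $T\bar\psi^2\|G-G'\|^2/(2\gamma)$. By Pinsker's inequality, their distance is at most $\frac12\bar\psi\sqrt{T/\gamma}\,\mathbb E\|G-G'\|$. This is at most $\delta/8$ by the choice of $\Lambda$ and $q$.

In total, $\mathrm{TV}(\mathsf P_0,\mathsf P_2)\le\frac\delta{16}+\frac\delta8+\frac\delta8+\frac\delta8\le\frac\delta2$. ∎

## D Proofs of Theorems 1 and 2: Regret analysis

By stopping, we may assume that the adversary is admissible. Define $E=ZU^{-1}$ in the real game as well, so that Eq. 7 holds and Eqs. 8 and 10 are events determined by $Z$. By App. B and Thm. 4, these events hold for the real embedding with probability at least $1-\delta$. We work on them. For a comparator $w$, take $u$ as in Eq. 11, and write
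$$f=\Phi^{\mathsf T}w,\qquad\Delta=Z^{\mathsf T}u-f.$$

**Proof of Theorem 1** Define the surrogate loss
$$\widetilde\ell_t(y)=g_t(y-\widehat y_t)+\tfrac\sigma2g_t^2(y-\widehat y_t)^2.$$
For $w\in\mathcal S$ we have $\ell_t(\widehat y_t)-\ell_t(f_t)\le-\widetilde\ell_t(f_t)$. If step 3 did not reset $g_t$, this is Asm. 2. If it did, then $\widehat y_t$ is an endpoint of $[-C,C]$ at which $\ell_t$ is minimal, and $\widetilde\ell_t=0$.

Let $\mathcal L_t(v)=\frac\alpha2\|v\|^2+\sum_{s\le t}\widetilde\ell_s(z_s^{\mathsf T}v)$. It has Hessian $A_t$ and minimizer $A_t^{-1}b_t$. With $\tau_t=\sigma g_t^2z_t^{\mathsf T}A_{t-1}^{-1}z_t$, completing the square gives
$$\min\mathcal L_t-\min\mathcal L_{t-1}=\frac1{2\sigma}\bigg[\frac{(1+\sigma g_t(a_t-\widehat y_t))^2}{1+\tau_t}-1\bigg]\ge-\frac{\log(1+\tau_t)}{2\sigma},$$
because $g_t(a_t-\widehat y_t)\ge0$. Since $1+\tau_t=\det A_t/\det A_{t-1}$, summing yields
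$$-\sum_t\widetilde\ell_t(z_t^{\mathsf T}u)\le\frac\alpha2\|u\|^2+\frac1{2\sigma}\log\det\Big(I+\frac{\sigma L^2}\alpha Z^{\mathsf T}Z\Big).$$

Since $|\widetilde\ell_t'(f_t)|\le L+2\sigma L^2C\le2L$,
$$\sum_t\widetilde\ell_t(f_t+\Delta_t)-\widetilde\ell_t(f_t)\le2L\sqrt T\,\|\Delta\|+\frac{\sigma L^2}2\|\Delta\|^2.$$
Add the last two displays and apply both parts of Thm. 3:
$$R_T(w)\le2\alpha\|w\|^2+\frac3{2\sigma}\log\det\Big(I+\frac{\sigma L^2}\alpha K\Big)+\frac{3L^2\gamma T}{2\alpha}+18L\sqrt{T\bar\gamma}\,\|w\|+41\sigma L^2\bar\gamma\|w\|^2 .$$
The fourth term is at most $\alpha\|w\|^2+81L^2T\bar\gamma/\alpha$. If $41\sigma L^2\bar\gamma\le\alpha$, Eq. 3 follows. Otherwise, the last term of Eq. 3 exceeds $2T/\sigma\ge4LCT$, and the bound is trivial. ∎

**Proof of Theorem 2** We need one more event. In the ideal game, $n_t^{\mathsf T}y$ is predictable, since it involves only $x_1,\dots,x_t$ and $y_1,\dots,y_t$. Also $\sum_t(n_t^{\mathsf T}y)^2\le\|y\|^2\le C^2T$. Thus
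$$X=\frac{\sqrt m}{C\sqrt T}\,EN^{\mathsf T}y=\frac{\sqrt m}{C\sqrt T}\sum_t(n_t^{\mathsf T}y)\,e_t$$
satisfies $\mathbb Ee^{v^{\mathsf T}X}\le e^{\|v\|^2/2}$ for every $v$. Averaging over $v\sim\mathcal N(0,I/2)$ gives $\mathbb Ee^{\|X\|^2/4}\le2^{m/2}$. Hence
$$\|EN^{\mathsf T}y\|\le C\sqrt{2T},$$
except with probability $(2/e)^{m/2}\le\delta/10$. This event is also determined by $Z$. By Thm. 4, it holds together with Eqs. 8 and 10 in the real game with probability at least $1-\delta$.

We may assume $\|f-y\|\le C\sqrt T$, since otherwise the bound for $w$ follows from the bound for the zero comparator. By Eq. 11 and the identity $\Phi N=\sqrt\gamma P$,
$$(f-y)^{\mathsf T}\Delta=(f-y)^{\mathsf T}\rho+\gamma\,w^{\mathsf T}M^{\mathsf T}u-\sqrt\gamma\,(EN^{\mathsf T}y)^{\mathsf T}u\le7C\sqrt{\gamma T}\,\|w\|+\sqrt5\,\gamma\|w\|^2 .$$
Therefore
$$\|Z^{\mathsf T}u-y\|^2-\|f-y\|^2=2(f-y)^{\mathsf T}\Delta+\|\Delta\|^2\le(\alpha+86\bar\gamma)\|w\|^2+\frac{49C^2\gamma T}\alpha .$$
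Prop. 1 and part 2 of Thm. 3 now give Eq. 4. ∎

**Remark (bits)** Thm. 2 does not rely on storing real numbers. Round the entries of each $z_t$ to multiples of $\sqrt{\gamma/(mT)}$. This moves $Z$ by at most $\sqrt\gamma$ in Frobenius norm and adds at most $2\sqrt\gamma\|w\|$ to $\|\rho\|$, so only the constants change. Eqs. 7, 8 and 10 bound the entries of $Z$ by $\mathcal O(\sqrt T)$. For family (a) with labels of $\mathcal O(\log T)$ bits, the seed and the two sums kept by VAW thus fit in $\widetilde{\mathcal O}(D^2)$ bits.

## E Proof of Corollary 1: Unknown effective dimension

Run epochs with budgets $D=2^9,2^{10},\dots$, each with fresh randomness and failure parameter $\delta/(c_0\log T)$.

Each epoch also keeps $\mathcal O(\log(T/\delta))$ independent hidden *monitors*. A monitor is a $(c/\sqrt D)$-sketch of dimension $\mathcal O(D)$, for a small absolute constant $c$. To obtain one, follow a sketch from App. A by a CountSketch, the one-factor version of $\mathcal T$. The accuracy and composition bounds of App. A apply unchanged in the norm $\|\cdot\|_*$.

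Each monitor maintains the effective dimension $\widehat d$ of its sketches of the epoch's inputs, using $\mathcal O(D^2)$ space and additional time. When $x_t$ brings the median of these values to $D/18$ or more, the epoch ends and $x_t$ is passed to the next one. Since $\widehat d\le T$, there are $\mathcal O(\log T)$ epochs.

Consider fixed inputs with effective dimension $d_*$.

*Upper estimate.* Def. 2 gives $\mathbb E\widehat K\preceq2K+\frac\gamma TI$. The map $A\mapsto\operatorname{Tr}A(A+\gamma I)^{-1}$ is concave and monotone, so $\mathbb E\widehat d\le2d_*+1$. If $d_*\le D/720$, Markov's inequality gives $\widehat d<D/18$ with probability at least $0.9$.

*Lower estimate.* Suppose $D<d_*\le D+1$, and let $X=U^{-\mathsf T}\widehat KU^{-1}=P^{\mathsf T}P+\Xi$. As in Eq. 13, with probability at least $0.9$ we have $\operatorname{Tr}X\ge d_*/2$ and $\|X\|_F^2\le4d_*$. By Cauchy–Schwarz,
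$$\widehat d\ge\operatorname{Tr}\widehat K(\widehat K+K+\gamma I)^{-1}=\operatorname{Tr}X(X+I)^{-1}\ge\frac{(\operatorname{Tr}X)^2}{\operatorname{Tr}X+\|X\|_F^2}\ge\frac{d_*}{18}.$$

Until the epoch ends, the game agrees with the game in which it never ends. The inputs of the latter game are independent of the monitors. In that game, apply the upper estimate at the last round with $d_*\le D/720$, and the lower estimate at the first round with $d_*>D$.

Taking medians and using monotonicity in time, the following holds for all epochs with probability at least $1-\delta/2$. Each epoch respects its budget, and it ends only if $d_{\rm eff}(\gamma)>D/720$. So the largest budget is $\mathcal O(1+d_{\rm eff}(\gamma))$, and there are $\mathcal O(\log(2+d_{\rm eff}(\gamma)))$ epochs.

Finally, apply Thm. 1 or 2 to each epoch, treating the monitors as part of an adversary that stops when the epoch ends. The log-determinant of an epoch is at most that of the whole stream, and $\bar\gamma\le\gamma(1+T)$. Summing over the epochs proves the claim. ∎

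## F Proof of Theorem 5: Lower bounds

**Part 1** By the Gilbert–Varshamov bound, there is a set $\mathcal A\subset\{\pm1/\sqrt d\}^d$ of at least $e^{d/8}\ge2^{d/6}$ vectors with pairwise inner products at most $1/2$.

We construct a sequence of learner states and labels while shrinking $\mathcal A$. From the current state, each $x\in\mathcal A$ determines a prediction. Choose a label in $\{\pm1\}$ whose product with that prediction is at most zero. This label determines the next state. Keep only those $x$ that produce the most common pair of label and next state.

Each round divides $|\mathcal A|$ by at most $2^{S+1}$. After the number of rounds in the statement, two vectors $u,v$ therefore remain.

Present $u$ in the rounds with label $+1$ and $v$ in those with label $-1$. In any further rounds, present the zero input with label zero. The learner follows the constructed states and loses at least $1$ in each constructed round. The vector $w=(u-v)/(1-u^{\mathsf T}v)$ fits all labels and has $\|w\|\le2$. ∎

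**Part 2** We use a standard consequence of rotation invariance. Suppose a standard Gaussian vector $g$ is probed by linear measurements, each chosen from earlier results and independent randomness. If the measurements span $W$, then $\mathbb E\|\Pi_Wg\|^2=\mathbb E\dim W$, where $\Pi_W$ is the orthogonal projection. Given the results, $\Pi_{W^\perp}g$ is standard Gaussian on $W^\perp$.

The adversary draws independent $b_1,\dots,b_r,g_1,\dots,g_r\sim\mathcal N(0,I_d)$ and uniform signs $y_{ji}$. It plays $r$ phases of $r$ rounds. Let $W_j$ be the span of all rows published before phase $j$. Set $v_j=\Pi_{W_j^\perp}g_j$ and $\varepsilon=1/(4\sqrt{mr})$. In round $i$ of phase $j$, the label is $y_{ji}$ and the input is
$$x=\frac{b_i+\varepsilon y_{ji}v_j}{3\sqrt d}.$$

*The learner's loss.* In this round, condition on the learner's coins, on $W_j$ and $\Pi_{W_j}b_i$, and on all of the adversary's variables except $b_i$ and $y_{ji}$. So far, $b_i$ has been measured only inside $W_j$. Its component in $W_j^\perp$ is thus still standard Gaussian.

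Let $V$ be the projection of the current row space onto $W_j^\perp$. The only new information is $\Pi_Vb_i+\varepsilon y_{ji}\Pi_Vg_j$. Its laws under the two labels are at total variation distance at most $\varepsilon\|\Pi_Vg_j\|$. The vector $g_j$ has undergone at most $mr$ linear measurements, including the current ones, so
$$\varepsilon\,\mathbb E\|\Pi_Vg_j\|\le\varepsilon\sqrt{mr}=1/4.$$
Hence $\widehat y\,y_{ji}\le0$ with probability at least $3/8$, and the loss is then at least $1$. The number of such rounds is at most $r^2$ and has mean at least $3r^2/8$. It is therefore at least $r^2/8$ with probability at least $2/7$.

*The comparator.* Let $B=[b_1,\dots,b_r,v_1,\dots,v_r]/\sqrt d$, and let $B_0$ be the same matrix with $g_j$ in place of $v_j$. Since $W_j$ is independent of $g_j$ and has dimension at most $mr^2$,
$$\mathbb E\|B-B_0\|_F^2\le mr^3/d,\qquad\mathbb E\|B_0^{\mathsf T}B_0-I\|_F^2\le6r^2/d.$$
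With probability at least $0.99$, all singular values of $B$ thus lie in $[1/2,3/2]$. On this event, the inputs lie in the unit ball and in the column span of $B$. The minimum-norm solution of
$$B^{\mathsf T}w=(0,\dots,0,\,3/\varepsilon,\dots,3/\varepsilon)^{\mathsf T}$$
fits every label and has norm at most $6\sqrt r/\varepsilon=24r\sqrt m$.

Both events hold with probability at least $2/7-0.01>1/4$. ∎
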